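# Sketched Arnoldi approximation of matrix functions: Convergence for arbitrary subspace embeddings and the sharp distortion threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching reduces the orthogonalization cost of the Arnoldi method for $f(A)b$, but it can move Ritz values out of the field of values $F(A)$. The available error bounds depend on where these values land. We prove a bound that involves the sketch only through its distortion $\varepsilon$. Let $0\notin F(A)$, let $\chi=\|A\|/\operatorname{dist}(0,F(A))$, and consider $m$ steps. If $\varepsilon\log(2m)\sqrt{\log(8\chi)}$ is below a constant, then for every subspace embedding the sketched approximation satisfies the standard integral error bound of the full Arnoldi method up to a factor of three, except at a set of steps of small weight. Every range of steps over which the GMRES residual halves contains a non-exceptional step. This gives a priori guarantees for Stieltjes functions of positive real matrices and for exponentials of sectorial matrices. For Hermitian positive definite matrices and Stieltjes functions, the factor $\sqrt{\log(8\chi)}$ can be dropped. We show that both conditions on $\varepsilon$ are optimal up to absolute constants.

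## 1 Introduction

Randomized sketching has become a standard way to make Krylov subspace methods cheaper for nonsymmetric matrices. One builds a non-orthogonal basis, for instance by a truncated Gram–Schmidt process, and imposes the Galerkin condition only after applying a subspace embedding $S$ [4]. For the action $f(A)b$ of a matrix function, this gives the sketched Arnoldi, or sketched FOM, approximation $f_d^{\rm sk}$ [2, 3]. In experiments it usually stays close to the full Arnoldi approximation $f_d^{\rm fom}$, although delays, spikes and failures occur [2, 6, 7].

This behavior is hard to explain because the sketched Ritz values need not lie in $F(A)$. The bounds in [2, 3] involve the field of values of the sketched projected matrix. Palitta, Schweitzer and Simoncini [1] showed that this matrix is, up to similarity, a rank-one modification of the Arnoldi matrix $H_d$. From this they derived an estimate of the form [1, Corollary 5.4]

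$$
\|f_d^{\rm sk}-f_d^{\rm fom}\|\lesssim \sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\;\frac{h_1\cdots h_d}{d!}\,\max_{z\in D}|f^{(d)}(z)|\,\|b\|. \tag{1.1}
$$

Here the $h_j$ are the subdiagonal Arnoldi coefficients, and $D$ is a convex set containing $F(H_d)$ and the sketched Ritz values. They also argued heuristically that remote sketched Ritz values may be left out of $D$. For $z^{-1/2}$ or $\log z$, however, nothing keeps $D$ away from the branch cut. For the exponential, the factor $h_1\cdots h_d/d!$ may become small only after a number of steps proportional to $\|A\|$.

Other work changes the method or adds hypotheses. For linear systems, the sketched Galerkin solution is quasi-optimal if $\varepsilon$ is below a negative power of the condition number [5, 6]. For Stieltjes functions, convergence is known for a quadrature-based sketched GMRES method [2] and, conditionally, for a restarted sketched harmonic method [8]. The correction in [7] recovers $f_d^{\rm fom}$ by solving an unsketched least squares problem. Zhou and Tisseur [9] analyze the perturbation of individual Ritz values under Gaussian sketches. The survey [10] also discusses the difficulty of obtaining convergence bounds for $f_d^{\rm sk}$.

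In this work we analyze the unmodified method for an arbitrary embedding. The starting point is that the rank-one modifications at different steps cannot be chosen independently: together they form the triangular part of one matrix of norm $O(\varepsilon)$ (Proposition 3.1). Our main result, Theorem 5.1, replaces (1.1) by

$$
\|f_d^{\rm sk}-f_d^{\rm fom}\|\le 5\,\Theta\,\mathcal E_d(f),\qquad \Theta=O\big(\varepsilon\log(2m)\sqrt{\log(8\chi)}\big), \tag{1.2}
$$

where $\mathcal E_d(f)$ is the usual integral bound for the error of the *unsketched* method. It holds whenever $\Theta\le1/4$, outside an exceptional set of steps that does not depend on $f$. The location of the sketched Ritz values is part of the conclusion. An exceptional set is unavoidable, and neither logarithm can be improved (Theorems 6.1 and 6.2).

Section 2 collects background material. Section 3 relates the sketched Arnoldi relations at different steps, and section 4 contains the maximal inequalities we need. The main theorem and its consequences are in section 5. Section 6 shows that the theorem is sharp, with proofs in the appendix, and section 7 concludes.

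We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the $j$th unit vector, $F(A)=\{x^*Ax:\|x\|=1\}$, and $\mathcal K_d=\operatorname{span}\{b,Ab,\dots,A^{d-1}b\}$. We take $A\in\mathbb C^{n\times n}$, $\|b\|=1$, and $m\ge1$ with $\dim\mathcal K_{m+1}=m+1$. Entries of matrices of order $m+1$ are indexed from $0$ to $m$. All statements refer to exact arithmetic.

## 2 Background material

### 2.1 The full Arnoldi method

Let $u_0=b,u_1,\dots,u_m$ be the orthonormal Arnoldi vectors, and let $U_d=[u_0,\dots,u_{d-1}]$. For $1\le d\le m$,

$$
AU_d=U_dH_d+h_du_de_d^T,\qquad f_d^{\rm fom}=U_df(H_d)e_1, \tag{2.1}
$$

with $0<h_d\le\|A\|$ and $F(H_d)\subseteq F(A)$. In particular, $\|(zI-H_d)^{-1}\|\le1/\operatorname{dist}(z,F(A))$.

We have $u_d=p_d(A)b$, where $p_0=1$ and $p_d(z)=\det(zI-H_d)/(h_1\cdots h_d)$. The row vector $\mathbf p_d(z)=[p_0(z),\dots,p_{d-1}(z)]$ satisfies

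$$
\mathbf p_d(z)(zI-H_d)=h_d\,p_d(z)\,e_d^T. \tag{2.2}
$$

By (2.1) and (2.2), the FOM residual for $(zI-A)x=b$ is $u_d/p_d(z)$. The GMRES residual norm is

$$
\varrho_d(z)=\min_{\deg q\le d,\ q(z)=1}\|q(A)b\|=\Big(\sum_{j=0}^d|p_j(z)|^2\Big)^{-1/2}.
$$

We abbreviate $\varrho_d=\varrho_d(0)$ and give step $d$ the *weight*

$$
\nu_d=\varrho_m^2\,|p_d(0)|^2,\qquad\text{so that}\qquad \nu_0+\dots+\nu_k=\varrho_m^2/\varrho_k^2\quad(0\le k\le m). \tag{2.3}
$$

The weights sum to one. Chen and Meurant [11] use this relation between FOM and GMRES to show that the best FOM residual up to step $m$ is at most $\sqrt{m+1}\,\varrho_m$.

Let $Z\subset\mathbb C$ be closed and disjoint from $F(A)$. We call $f$ *admissible for $Z$* if

$$
f(x)=f(x_0)+\int_Z\Big(\frac1{z-x}-\frac1{z-x_0}\Big)\,d\mu(z),\qquad x\notin Z,
$$

for some $x_0\notin Z$ and a locally finite complex measure $\mu$ with $\int(1+|z|)^{-2}d|\mu|<\infty$. This covers Cauchy integrals. For $Z=(-\infty,0]$ it covers all Stieltjes functions, the square root and the logarithm. Integrating the errors of the shifted systems gives the standard bound (see, e.g., [12, 13])

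$$
\|f(A)b-f_d^{\rm fom}\|=\Big\|\int_Z\frac{(zI-A)^{-1}u_d}{p_d(z)}\,d\mu(z)\Big\|\le\mathcal E_d(f):=\int_Z\frac{\|(zI-A)^{-1}\|}{|p_d(z)|}\,d|\mu|(z). \tag{2.4}
$$

### 2.2 Subspace embeddings

Our only assumption on $S\in\mathbb C^{s\times n}$ is that, for some $0<\varepsilon<1$,

$$
(1-\varepsilon)\|v\|^2\le\|Sv\|^2\le(1+\varepsilon)\|v\|^2\qquad\text{for all }v\in\mathcal K_{m+1}. \tag{2.5}
$$

For real data it suffices to check real $v$. The matrix $S$ may be a subsampled trigonometric transform, a sparse sign matrix, or a deterministic matrix depending on $A$ and $b$. We put

$$
\eta=\varepsilon\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}.
$$

### 2.3 The sketched Arnoldi method

For a basis $V_d$ of $\mathcal K_d$, the sketched approximation [2] is

$$
f_d^{\rm sk}=V_d\,f\big((SV_d)^\dagger SAV_d\big)(SV_d)^\dagger Sb .
$$

It does not depend on the basis, so our results apply to the truncated and whitened implementations of [1]. Choosing $V_d=U_d$ gives the rank-one form of [1, section 5]; see also [9, section 3]:

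$$
f_d^{\rm sk}=U_df(\widetilde H_d)e_1,\qquad \widetilde H_d=H_d+h_dc_de_d^T,\qquad c_d=(SU_d)^\dagger Su_d .
$$

The eigenvalues of $\widetilde H_d$ are the *sketched Ritz values*. Set $\tilde u_0=u_0$ and

$$
\tilde u_d=u_d-U_dc_d,\qquad \tilde p_d=p_d-\mathbf p_dc_d .
$$

Then $S\tilde u_d\perp S\mathcal K_d$. The Arnoldi relation in (2.1) and the identity (2.2) remain true when $H_d,u_d,p_d$ are replaced by $\widetilde H_d,\tilde u_d,\tilde p_d$. Hence the sketched residual for $(zI-A)x=b$ is $\tilde u_d/\tilde p_d(z)$. By the matrix determinant lemma, the zeros of $\tilde p_d$ are the sketched Ritz values.

## 3 The sketched Arnoldi relation across all steps

For a single $d$, a bound $\|c_d\|=O(\varepsilon)$ is a standard fact about sketched least squares. We need a joint bound for all $d$.

**Proposition 3.1.** *There is a matrix $B$ of order $m+1$ with $\|B\|\le\eta$ such that $c_d=[B_{0d},\dots,B_{d-1,d}]^T$ for $1\le d\le m$.*

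*Proof.* Let $G=(SU_{m+1})^*SU_{m+1}$, so that $\|G-I\|\le\varepsilon$. Define the unit upper triangular matrix $X$ by $U_{m+1}X=[\tilde u_0,\dots,\tilde u_m]$. The part of its column $d$ above the diagonal is $-c_d$.

Since $S\tilde u_d\perp S\mathcal K_d$, the matrix $GX$ is lower triangular. Therefore $B=(G-I)X$ has the required entries. Moreover, $X^*GX$ is diagonal, with entries $\|S\tilde u_d\|^2\le\|Su_d\|^2\le1+\varepsilon$. Thus $(1-\varepsilon)\|X\|^2\le1+\varepsilon$, and $\|B\|\le\varepsilon\|X\|\le\eta$. ∎

The effect of sketching on step $d$ is described by the scalar function

$$
\psi_d(z)=1-\frac{\tilde p_d(z)}{p_d(z)}=\frac{\mathbf p_d(z)c_d}{p_d(z)}=h_d\,e_d^T(zI-H_d)^{-1}c_d .
$$

It is analytic outside $F(A)$ and satisfies

$$
|\psi_d(z)|\le\frac{\eta\,h_d}{\operatorname{dist}(z,F(A))}. \tag{3.1}
$$

We write $\Delta_d=\sup_{z\in Z}|\psi_d(z)|$.

**Proposition 3.2.** *If $\Delta_d<1$, then $\widetilde H_d$ has no eigenvalue in $Z$, and every $f$ admissible for $Z$ satisfies*

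$$
\|f_d^{\rm sk}-f_d^{\rm fom}\|\le\frac{\sqrt{\eta^2+\Delta_d^2}}{1-\Delta_d}\;\mathcal E_d(f).
$$

*Proof.* The polynomial $\tilde p_d=(1-\psi_d)p_d$ has no zero in $Z$. Subtracting the integral representations of the two errors gives

$$
f_d^{\rm sk}-f_d^{\rm fom}=\int_Z(zI-A)^{-1}\Big(\frac{u_d}{p_d(z)}-\frac{\tilde u_d}{\tilde p_d(z)}\Big)d\mu=\int_Z(zI-A)^{-1}\frac{U_dc_d-\psi_d(z)u_d}{(1-\psi_d(z))\,p_d(z)}\,d\mu .
$$

The claim follows from $U_dc_d\perp u_d$ and $\|c_d\|\le\eta$. ∎

Together with (3.1), this gives an a priori bound at every step when $\eta\|A\|<\operatorname{dist}(Z,F(A))$. For a singularity at the origin, that condition requires $\eta<1/\chi$. We now reduce this dependence on $\chi$ to a logarithmic one.

## 4 Maximal inequalities for the Arnoldi polynomials

Let $L=\lfloor\log_2m\rfloor+1$. The first lemma is the classical Rademacher–Menshov argument. The same logarithm appears in triangular truncation [15] and in the perturbation of Cholesky factors [16].

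**Lemma 4.1.** *For all $x_0,\dots,x_{m-1}\in\mathbb C$,*

$$
\sum_{d=1}^m\ \max_{k\le m}\Big|\sum_{j<k}x_jB_{jd}\Big|^2\le\eta^2L^2\sum_{j<m}|x_j|^2 .
$$

*Proof.* Consider the dyadic intervals $J$ of lengths $1,2,\dots,2^{L-1}$ contained in $[0,m)$. Each $[0,k)$ is a disjoint union of at most $L$ of them. By the Cauchy–Schwarz inequality, the left side is at most

$$
L\sum_J\sum_d\Big|\sum_{j\in J}x_jB_{jd}\Big|^2\le L\eta^2\sum_J\sum_{j\in J}|x_j|^2 .
$$

Each $j$ belongs to at most $L$ of the intervals. ∎

Taking $x_j=p_j(z)$ shows that $\psi_d(z)$ is small on average, with weights $|p_d(z)|^2$. These weights depend on $z$, whereas a matrix function requires one step that is good for all $z\in Z$. The next lemma lets us transfer the estimate to the fixed weights $\nu_d$. Assume $0\notin F(A)$ and define

$$
\phi(z)=\min\{|1-\theta z/\zeta|:\ 0\le\theta\le1,\ \zeta\in F(A)\}.
$$

If $\phi(z)>0$, then $z\notin F(A)$, so no $p_j(z)$ vanishes. We may then set

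$$
\sigma_j=\frac{p_j(0)}{p_j(z)},\qquad M_d=\frac{\sum_{j<d}|p_j(z)|^2\sigma_j}{\sum_{j<d}|p_j(z)|^2}.
$$

**Lemma 4.2.** *If $\phi(z)>0$, then $\phi(z)\,|\sigma_d|\le|M_d|$ for $1\le d\le m$.*

*Proof.* Let $x=\mathbf p_d(0)$, $y=\sigma_d\mathbf p_d(z)\ne0$ and $v=y-x$. Since $|xy^*|/\|y\|^2=|M_d|/|\sigma_d|$, we must show that $|xy^*|\ge\phi(z)\|y\|^2$. If $v=0$, this holds because $\phi(z)\le1$.

Otherwise, (2.2) gives $y(zI-H_d)=h_dp_d(0)e_d^T=-xH_d$, that is, $vH_d=zy$. Hence

$$
\zeta\|v\|^2=z\,yv^*,\qquad\text{where }\zeta=vH_dv^*/\|v\|^2\in F(A).
$$

Multiplying by $vy^*/(\zeta\|v\|^2)$ gives $vy^*=\theta(z/\zeta)\|y\|^2$, where $\theta=|yv^*|^2/(\|y\|^2\|v\|^2)\in[0,1]$. Therefore $xy^*=\|y\|^2-vy^*=(1-\theta z/\zeta)\|y\|^2$. ∎

**Theorem 4.3.** *If $0\notin F(A)$ and $\phi(z)>0$, then*

$$
\sum_{d=1}^m\nu_d\,|\psi_d(z)|^2\le\frac{4\eta^2L^2}{\phi(z)^2}.
$$

*Proof.* Equip $\{0,\dots,m-1\}$ with the masses $|p_j(z)|^2$. Let $\mathcal F_d$ be the $\sigma$-algebra whose atoms are $\{0,\dots,d-1\}$ and the remaining singletons. These $\sigma$-algebras are nested. The conditional expectation of $j\mapsto\sigma_j$ given $\mathcal F_d$ equals $M_d$ on $\{0,\dots,d-1\}$.

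Doob's inequality [17] bounds the $L^2$ norm of the maximum modulus of such conditional expectations by twice the $L^2$ norm of the function. With $w_k=\max_{k\le d\le m}|\sigma_d|^2$, Lemma 4.2 therefore gives

$$
\phi(z)^2\sum_{k=1}^m w_k|p_{k-1}(z)|^2\le\sum_{j<m}|p_j(z)|^2\max_{j<d\le m}|M_d|^2\le4\sum_{j<m}|p_j(0)|^2\le\frac4{\varrho_m^2}. \tag{4.1}
$$

Next apply Lemma 4.1 with $x_j=p_j(z)$ for $j<k$ and $x_j=0$ otherwise. This yields

$$
\sum_{d=1}^k|\mathbf p_d(z)c_d|^2\le\eta^2L^2\sum_{d=1}^k|p_{d-1}(z)|^2,\qquad1\le k\le m .
$$

The $w_d$ are nonnegative and nonincreasing, so summation by parts gives

$$
\sum_{d=1}^m|p_d(0)\psi_d(z)|^2\le\sum_{d=1}^m w_d\,|\mathbf p_d(z)c_d|^2\le\eta^2L^2\sum_{d=1}^m w_d\,|p_{d-1}(z)|^2 .
$$

Insert (4.1) and multiply by $\varrho_m^2$. ∎

## 5 Error analysis relative to the full Arnoldi method

Let $0\le\alpha\le\pi/2$ and $\alpha<\beta\le\pi$. In this section we assume

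$$
F(A)\subset\{z\ne0:|\arg z|\le\alpha\},\qquad Z=\{0\}\cup\{z\neq 0:|\arg z|\ge\beta\}.
$$

The condition on $F(A)$ can always be arranged by shifting $A$ and changing $f$ accordingly. The sketched and full approximations are unaffected by such a change. Put

$$
\delta=\operatorname{dist}(0,F(A)),\qquad\chi=\|A\|/\delta,\qquad\vartheta=\min\{\beta-\alpha,\pi/2\},\qquad\omega=\sin\vartheta .
$$

For a positive real matrix and $Z=(-\infty,0]$, we have $\omega=1$.

**Theorem 5.1.** *Let $S$ be any matrix satisfying (2.5), and let*

$$
\Theta=11\,\omega^{-3/2}\,\eta\,L\sqrt{\log(8\chi)} .
$$

*If $A$ is Hermitian positive definite and $Z=(-\infty,0]$, one may take $\Theta=2\eta L$ instead. Then*

$$
\sum_{d=1}^m\nu_d\,\Delta_d^2\le\Theta^2. \tag{5.1}
$$

*Suppose further that $\Theta\le1/4$, and call a step $d\in\{1,\dots,m\}$ regular if $\Delta_d\le2\Theta$. Then the following hold.*

*(i) At a regular step, no sketched Ritz value lies in $Z$, and every $f$ admissible for $Z$ satisfies*

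$$
\|f_d^{\rm sk}-f_d^{\rm fom}\|\le5\,\Theta\,\mathcal E_d(f),\qquad\|f(A)b-f_d^{\rm sk}\|\le3\,\mathcal E_d(f).
$$

*(ii) The steps in $\{1,\dots,m\}$ that are not regular have total weight at most $1/4$.*

*(iii) If $0\le k<l\le m$ and $\varrho_l\le\varrho_k/2$, then there is a regular step $d$ with $k<d\le l$ and $1/|p_d(0)|\le\sqrt{2(l-k)}\,\varrho_l$.*

*Proof.* We first prove (5.1) for general $A$. The function $\psi_d$ is analytic on $Z$ and vanishes at infinity. By the maximum principle, $\Delta_d$ is its maximum modulus on the rays $\arg z=\pm\beta$, including the origin. For $|z|\ge2\|A\|$, (3.1) gives $|\psi_d(z)|\le\eta$. We cover the rest of the rays by discs.

Suppose that $\phi\ge\omega/2$ on a disc $|z-z_0|\le2r$. The Cauchy–Schwarz inequality, applied to the Taylor series at $z_0$, shows that $\max_{|z-z_0|\le r}|\psi_d|^2$ is at most $4/3$ times the mean of $|\psi_d|^2$ over the circle $|z-z_0|=2r$. Theorem 4.3 then gives

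$$
\sum_{d=1}^m\nu_d\max_{|z-z_0|\le r}|\psi_d(z)|^2\le\frac{64}{3}\,\frac{\eta^2L^2}{\omega^2}. \tag{5.2}
$$

This applies with $z_0=0$ and $r=\delta/4$, because $\phi(z)\ge1-|z|/\delta$.

It also applies with $z_0\ne0$ on either ray and $r=\omega|z_0|/4$. Indeed, if $|z-z_0|\le2r$, the angle between $z$ and $z_0$ is at most $\arcsin(\omega/2)\le\vartheta/2$. The angle between $z$ and any $\zeta\in F(A)$ is then at least $\vartheta/2$, so $\phi(z)\ge\sin(\vartheta/2)\ge\omega/2$.

A disc of the second kind covers a segment of the ray whose endpoints have ratio $(1+\omega/4)/(1-\omega/4)\ge e^{\omega/2}$. The range $\delta/4\le|z|\le2\|A\|$ has ratio $8\chi$. Hence at most $4\omega^{-1}\log(8\chi)+3$ discs are needed in total. Summing (5.2) and using $\log(8\chi)>2$, we obtain

$$
\sum_{d=1}^m\nu_d\Delta_d^2\le\eta^2+\frac{64}3\,\frac{\eta^2L^2}{\omega^2}\Big(\frac{4\log(8\chi)}{\omega}+3\Big)\le\frac{121\,\eta^2L^2\log(8\chi)}{\omega^3}.
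$$

Now let $A$ be Hermitian positive definite and let $z\le0$. By eigenvalue interlacing, $\sigma_j=1/\det(I-zH_j^{-1})$, with $\sigma_0=1$, is positive and nonincreasing in $j$. In the sum

$$
p_d(0)\psi_d(z)=\sum_{j<d}\frac{\sigma_d}{\sigma_j}\,p_j(0)B_{jd},
$$

the factors $\sigma_d/\sigma_j$ are therefore nondecreasing in $j$ and lie in $(0,1]$. Summation by parts gives

$$
|p_d(0)|\,\Delta_d\le2\max_{k\le d}\Big|\sum_{j<k}p_j(0)B_{jd}\Big|.
$$

Lemma 4.1 yields (5.1) with $\Theta=2\eta L$.

Part (i) follows from Proposition 3.2 and (2.4), since $\eta\le\Theta/2$ and $\Delta_d\le2\Theta\le1/2$. Part (ii) follows from (5.1) by Markov's inequality.

For (iii), apply (5.1) with $l$ in place of $m$. This leaves the $\Delta_d$ unchanged and does not increase $\Theta$. With the weights $\varrho_l^2|p_d(0)|^2$, the non-regular steps have total weight at most $1/4$. By (2.3), so do the indices $0,\dots,k$. The regular steps in $(k,l]$ thus have weight at least $1/2$, and one of them has weight at least $1/(2(l-k))$. ∎

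The usual oblivious embeddings need $\varepsilon^{-2}m$ rows, up to logarithmic factors [1, section 2.2]. For fixed $\omega$, the condition $\Theta\le1/4$ costs a factor $O(L^2\log(8\chi))$ in the sketching dimension. The condition $\eta<1/\chi$ costs a factor of order $\chi^2$.

The regular steps need not be known in advance. The sketched residuals $\tilde u_d/\tilde p_d(z)$ lie in $\mathcal K_{m+1}$, so their norms can be monitored through their sketches. At a regular step these norms are at most three times the FOM residual norms, for all $z\in Z$.

We turn to two a priori consequences.

**Corollary 5.2.** *Let $\lambda=\min\operatorname{Re}F(A)>0$ and $Z=(-\infty,0]$, and assume $\Theta\le1/4$. For every $l\le m$ with $\varrho_l\le1/2$ there is a step $d\le l$ such that*

$$
\|f(A)b-f_d^{\rm sk}\|\le3\sqrt{2l}\;f(\lambda)\,\varrho_l
$$

*for all Stieltjes functions $f(x)=\int_{[0,\infty)}(x+t)^{-1}d\tau(t)$, where $\tau\ge0$ and $\int(1+t)^{-1}d\tau<\infty$.*

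*Proof.* For $t\ge0$ we have $\|(A+tI)^{-1}\|\le1/(\lambda+t)$. Also $|p_d(-t)|\ge|p_d(0)|$, because the zeros of $p_d$ have positive real part. Hence $\mathcal E_d(f)\le f(\lambda)/|p_d(0)|$. Apply parts (i) and (iii) of Theorem 5.1 with $k=0$. ∎

The best sketched iterate thus inherits the actual GMRES convergence for $Ax=b$, including any superlinear phase.

For the exponential we use a theorem of Beckermann [14]. Let $\Omega\supseteq F(A)$ be compact, convex and not a single point, and let $\mathcal G_\Omega$ be the Green function of its exterior with pole at infinity. For $z\notin\Omega$ and $k\ge1$, there is a polynomial $q$ with

$$
\deg q\le k,\qquad q(z)=1,\qquad\|q(A)\|\le3e^{-k\mathcal G_\Omega(z)}. \tag{5.3}
$$

**Corollary 5.3.** *Let $0\le\alpha<\pi/2$ and $\kappa=\pi/(2\pi-2\alpha)\in[1/2,1)$. There are constants $c,C>0$, depending only on $\alpha$, with the following property. Let $F(A_0)\subset\{0\}\cup\{|\arg z|\le\alpha\}$, $\|A_0\|\le R$, $R\ge3$ and $1\le\gamma\le R$. If (2.5) holds for the Krylov space of $A_0$ and $b$ with*

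$$
m=\lceil C\,R^{\kappa}\gamma^{1-\kappa}\rceil,\qquad\varepsilon\le c\,(\log R)^{-3/2},
$$

*then $\|e^{-A_0}b-f_d^{\rm sk}\|\le Re^{-\gamma}$ for some $d\le m$.*

*Proof.* All constants below depend only on $\alpha$. Take $A=A_0+\gamma I$, $f(x)=e^{\gamma-x}$ and $\beta=(\alpha+\pi/2)/2$. By Cauchy's formula on $\partial Z$, the function $f$ is admissible, with $|\mu|(Z)=e^\gamma/(\pi\cos\beta)$. We have $\|A\|\le2R$, $\chi\le2R$ and $m\le CR+1$. Once $C$ is fixed, a small enough $c$ therefore ensures $\Theta\le1/4$.

Let $\Omega_1=\{re^{\mathrm i\theta}:0\le r\le1,\ |\theta|\le\alpha\}$ and $\Omega=\gamma+R\,\Omega_1\supseteq F(A)$. In the variable $(-w)^\kappa$, the function $\mathcal G_{\Omega_1}(w)$ is positive and harmonic on a half-disc and vanishes on its diameter. By Schwarz reflection, it is at least a constant times $\operatorname{Re}(-w)^\kappa$ near $0$. It follows that $\mathcal G_{\Omega_1}(w)\ge c_1\min\{1,|w|\}^\kappa$ on $Z$.

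For $z\in Z$ we have $z-\gamma\in Z$ and $|z-\gamma|\ge\gamma\sin\beta$. Hence

$$
\mathcal G_\Omega(z)\ge\xi:=c_2(\gamma/R)^\kappa,\qquad\operatorname{dist}(z,F(A))\ge c_3\gamma .
$$

From (2.2) and (5.3),

$$
\frac1{|p_d(z)|}\le\Big(1+\frac{\|A\|}{\operatorname{dist}(z,F(A))}\Big)\varrho_d(z)\le C_1Re^{-\xi d},\qquad z\in Z .
$$

Thus $\mathcal E_d(f)\le C_2Re^{\gamma-\xi d}$.

Let $k=\lfloor m/2\rfloor$. By (5.3), $\varrho_m\le3e^{-\xi m/2}\varrho_k$, and $\xi m\ge c_2C\gamma$. For large $C$, Theorem 5.1(iii) gives a regular step $d\ge m/2$. Its error is at most $3C_2Re^{\gamma-c_2C\gamma/2}$, which is at most $Re^{-\gamma}$ for large $C$. ∎

For $A_0=(R/4)\operatorname{tridiag}(-1,2,-1)$ and $b=e_1$, Corollary 5.3 guarantees any fixed accuracy within $O(\sqrt{R\log R})$ steps. In (1.1), the factor $h_1\cdots h_d/d!=(R/4)^d/d!$ is at least one for all $d\le R/4$.

## 6 On outlying Ritz values and the optimality of the threshold

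We first note that exceptional steps cannot be excluded. Fix $d$, and let $X$ be the identity of order $m+1$, except that its column $d$ contains $-c$ above the diagonal, where

$$
c=p_d(0)\,\mathbf p_d(0)^*/\|\mathbf p_d(0)\|^2 .
$$

If $S$ is a multiple of $X^{-1}U_{m+1}^*$, then $c_d=c$ and $\tilde p_d(0)=0$. The extreme eigenvalues of $X^*X$ have product $1$ and sum $2+\|c\|^2$. A suitable multiple therefore has distortion at most

$$
\|c\|=\big(\varrho_{d-1}^2/\varrho_d^2-1\big)^{1/2}.
$$

So a very accurate embedding can spoil any single step at which GMRES makes little progress.

The next result shows that an embedding of any fixed distortion can spoil all sufficiently late steps. Both theorems of this section are proved in the appendix.

**Theorem 6.1.** *Let $0<\varepsilon<1$, $v_0=\frac12e^{-22/\varepsilon}$ and $d_0=\lceil2v_0^{-1}\log(2/v_0)\rceil$. Let $m\ge d_0$ be odd, let $T=\operatorname{tridiag}(-1,2,-1)$ have order $m+1$, and let $b=e_1$. There is a real $S$ satisfying (2.5) such that $T$ has a sketched Ritz value in $[-1/8,-v_0^2/4]$ at every step $d_0\le d\le m$. For $f(x)=e^{-\tau x}$ with $\tau>0$,*

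$$
\|f(T)b-f_d^{\rm sk}\|>1\qquad\text{whenever }d_0\le d\le\min\{m,\ \tau v_0^2/5\}.
$$

For fixed $\varepsilon$, the error for the exponential can thus stay above one for a number of steps proportional to $\tau$, while the full method needs only $O(\sqrt\tau)$ steps for a fixed accuracy [12].

Now consider $A=T+(v_0^2/8)I$. This matrix is positive definite with $\chi\le33/v_0^2$, independently of $m$. It has a negative sketched Ritz value at every step $d\ge d_0$. At none of these steps is the sketched approximation defined for the principal square root or logarithm.

Choose $\varepsilon\le1/2$ and $m=2d_0-1$. By (A.2) below, $|p_j(0)|$ increases with $j$, so the steps $d\ge d_0$ have weight at least $1/2$. They all have $\Delta_d\ge1$. Since $L=O(1/\varepsilon)$, the quantity $\Theta=2\eta L$ stays bounded as $\varepsilon\to0$. The Hermitian case of Theorem 5.1 is therefore sharp up to an absolute constant.

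For nonsymmetric matrices the additional factor $\sqrt{\log(8\chi)}$ is necessary as well.

**Theorem 6.2.** *Let $P,N$ be integers with $N\ge P\ge\max\{1200^2,\log N\}$, and let $m=2PN+1$ and $b=e_1$. There are a real, tridiagonal, positive real matrix $A$ and a real $S$ satisfying (2.5) with*

$$
\log(8\chi)\le3P,\qquad\varepsilon=\frac{300\pi}{\sqrt P\,\log N},
$$

*such that the steps with a negative real sketched Ritz value have total weight greater than $1/2$.*

Here $L=O(\log N)$ and $\varepsilon<1/2$, so $\Theta$ is bounded by an absolute constant for $Z=(-\infty,0]$. The left side of (5.1) exceeds $1/2$. Thus (5.1) is attained up to a constant on this two-parameter family. Moreover, once the bound $1/4$ on $\Theta$ is replaced by a large enough constant, the sketched approximation can be undefined on more than half of the total weight.

These embeddings are adversarial, so the examples do not contradict the typical behavior reported in [1]. They show that this behavior cannot be deduced from (2.5) with a fixed $\varepsilon$. The matrices $S$ are square only for convenience. Appending a block $A_{00}I$ to $A$, zeros to $b$ and zero columns to $S$ makes $n$ arbitrarily large and changes nothing else.

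## 7 Conclusions

We have bounded the distance between the sketched and full Arnoldi approximations with no hypothesis on the sketched Ritz values or on the distribution of the sketch. A distortion of order $1/(\log(2m)\sqrt{\log(8\chi)})$ suffices to recover the standard FOM error bound at most steps, in the sense of the weights (2.3). For Hermitian positive definite matrices with the cut $(-\infty,0]$, order $1/\log(2m)$ suffices. Both orders are optimal.

The constants have not been optimized, and the comparison is with the bound $\mathcal E_d(f)$ rather than with the true FOM error. Crude distortions such as $\varepsilon=1/\sqrt2$ are outside the convergence guarantees of Theorem 5.1. By Theorem 6.1, a general guarantee in that regime must use more about $S$ than the embedding property.

## Appendix: Proofs of the lower bounds

Both examples use a real tridiagonal matrix of order $m+1$ with nonzero subdiagonal, and $b=e_1$. Let $Q_j=\pm p_j$ be the polynomial of degree $j$ with $Q_j(A)e_1=e_{j+1}$. Suppose that $X$ is unit upper triangular and that $S$ is a multiple of $X^{-1}$. Then $SXe_{d+1}\perp S\mathcal K_d$, so the sketched Ritz values at step $d$ are the zeros of

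$$
\widetilde Q_d=\sum_{j\le d}Q_jX_{jd}.
$$

We build $X$ from Hilbert's matrix, the classical extremal example for triangular truncation [15]. Let $W$ be strictly upper triangular of order $N$, with $W_{kl}=1/(l-k)$ for $l>k$. For $0<a\le1$, let

$$
X_N=\exp(a\,W\otimes J),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$

This matrix is real and unit upper triangular. The symmetric part of $W\otimes J$ is $\frac12(W-W^T)\otimes J$, and Hilbert's inequality [18] states that $\|W-W^T\|\le\pi$. Hence $\|X_N^{\pm1}\|\le e^{\pi a/2}$. If $X$ is a direct sum of copies of $X_N$ and identity matrices, it follows that

$$
S=X^{-1}/\sqrt{\cosh\pi a}
$$

satisfies (2.5) with distortion $\tanh\pi a\le\pi a$.

Identify a real row vector $[x,y]$ with $x+\mathrm iy$. Right multiplication by $J$ then becomes multiplication by $\mathrm i$. The matrix $W$ is Toeplitz with symbol $-\log(1-\zeta)$. So for real row vectors with $\tilde q=qX_N$,

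$$
\tilde q_{2l}+\mathrm i\,\tilde q_{2l+1}=\sum_{k=0}^{l}g_{l-k}\,(q_{2k}+\mathrm i\,q_{2k+1}),\qquad\sum_{k\ge0}g_k\zeta^k=(1-\zeta)^{-\mathrm ia}. \tag{A.1}
$$

Explicitly, $g_0=1$ and $g_k=\frac{\mathrm ia}{k}\prod_{j=1}^{k-1}(1+\mathrm ia/j)$ for $k\geq1$. In particular, $|g_k|\le1$.

*Proof of Theorem 6.1.* Take $a=\varepsilon/\pi$, $N=(m+1)/2$ and $X=X_N$. For $v\in[v_0,1/2]$, put $w=(1-v)^{-1/2}$ and $z=2-w-w^{-1}$. Then $e^{v_0/2}\le w\le\sqrt2$, so $z\in[-1/8,-v_0^2/4]$. The three-term recurrence for $T$ gives

$$
Q_j(z)=\frac{w^{j+1}-w^{-j-1}}{w-w^{-1}}, \tag{A.2}
$$

a formula valid for every $w>1$. By (A.1),

$$
\frac{w-w^{-1}}{w^{2l+1}}\big(\widetilde Q_{2l}+\mathrm i\widetilde Q_{2l+1}\big)=(1+\mathrm iw)\sum_{k=0}^lg_kw^{-2k}-\frac{1+\mathrm i/w}{w^{2l+2}}\sum_{k=0}^lg_{l-k}w^{-2k}.
$$

Extend the first sum to infinity and use $|g_k|\le1$. The right side becomes $|1+\mathrm iw|\,(e^{\mathrm i\theta(v)}+E)$, where

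$$
\theta(v)=\arctan w+a\log(1/v),\qquad|E|\le2(1-v)^{l+1}/v .
$$

For $l=\lfloor d/2\rfloor$ with $d\ge d_0$, we have $|E|\le2e^{-v_0(l+1)}/v_0<1$. Moreover,

$$
\theta(v_0)-\theta(1/2)\ge22/\pi-(\arctan\sqrt2-\pi/4)>2\pi .
$$

Thus $e^{\mathrm i\theta(v)}$ takes each of the values $\pm1$ and $\pm\mathrm i$. Both $\widetilde Q_{2l}$ and $\widetilde Q_{2l+1}$ change sign, which gives a sketched Ritz value $\lambda\in[-1/8,-v_0^2/4]$ at step $d$.

By the sketched form of (2.2), $\mathbf p_d(\lambda)$ is a left eigenvector of $\widetilde H_d$. Hence $\mathbf p_d(\lambda)f(\widetilde H_d)e_1=f(\lambda)$. Since $0<Q_j(\lambda)\le(2-\lambda)^j\le3^j$, we have $\|\mathbf p_d(\lambda)\|\le3^d$. For $d_0\le d\le\tau v_0^2/5$, it follows that

$$
\|f_d^{\rm sk}\|\ge3^{-d}e^{\tau v_0^2/4}\ge(e^{5/4}/3)^d>2 .
$$

As $\|e^{-\tau T}b\|\le1$, the error exceeds one. ∎

*Proof of Theorem 6.2.* Divide $\{1,\dots,PN\}$ into $P$ consecutive segments of length $N$. Put $r_0=\ell_0=1$, and for $k$ in the $j$th segment put

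$$
r_k=\frac4{PN},\qquad\ell_k=\frac{4^j}{N}.
$$

Let $t_j=2^{-j}/10$ and $\delta=t_P$. Define $A$ by $A_{kk}=\delta$ and $A_{k-1,k}=-A_{k,k-1}=h_k$, where

$$
h_{2k+1}=(r_k\ell_k)^{-1/2},\qquad h_{2k}=(r_k\ell_{k-1})^{-1/2}.
$$

The matrix $A-\delta I$ is skew-symmetric, so $A$ is positive real and $\operatorname{dist}(0,F(A))=\delta$. Since $h_k\le N\sqrt P/4$, we have $\chi\le1+5\cdot2^PN\sqrt P$. This gives $\log(8\chi)\le3P$.

Write $z=\delta-t$, $Q_{2k}=\sqrt{r_k}\,x_k$ and $Q_{2k+1}=\sqrt{\ell_k}\,y_k$. The recurrence $h_{k+1}Q_{k+1}=tQ_k+h_kQ_{k-1}$ becomes that of a discrete Stieltjes string:

$$
y_k=y_{k-1}+t\,r_kx_k,\qquad x_{k+1}=x_k+t\,\ell_ky_k,\qquad x_0=1,\quad y_{-1}=0 .
$$

For $t>0$, both sequences increase. Also $\sum_kr_k=5$ and $\sum_{k\le jN}\ell_k\le\frac43\,4^j$. For $0<t\le t_j$ and $k\le jN$, we obtain $y_k\le5tx_k$ and then $x_k\le1+x_k/15$. Therefore

$$
1\le x_k\le1.1,\qquad t\le y_k\le5.5\,t\qquad(0<t\le t_j,\ k\le jN). \tag{A.3}
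$$

In particular, at $t=t_j$ and for $k$ in the $j$th segment,

$$
0<Q_{2k}\le\frac{2.2}{\sqrt{PN}},\qquad Q_{2k+1}\ge\frac{0.1}{\sqrt N}.
$$

Take $a=300/(\sqrt P\log N)$ and $X=\operatorname{diag}(I_2,X_N,\dots,X_N)$, with one copy of $X_N$ for each segment. Then $a\sum_{k\le N}1/k\le2a\log N\le1/2$. For $k\le N$, the product in the formula for $g_k$ differs from $1$ by at most $e^{1/2}-1$. Hence

$$
\sum_{k=0}^N|g_k|\le2,\qquad\operatorname{Im}g_k\ge\frac a{3k}\quad(1\le k\le N).
$$

Suppose that $k$ has at least $\sqrt N$ predecessors within the $j$th segment. Taking real parts in (A.1) at $t=t_j$ gives

$$
\widetilde Q_{2k}\le\frac{4.4}{\sqrt{PN}}-\frac{0.1}{\sqrt N}\cdot\frac a3\cdot\frac{\log N}2=\frac{4.4-5}{\sqrt{PN}}<0 .
$$

As a polynomial in $t$, $\widetilde Q_{2k}$ has a positive leading coefficient. It therefore has a zero with $t>t_j\ge\delta$, and $z=\delta-t$ is a negative sketched Ritz value at step $2k$.

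At least $0.9N$ indices in each segment qualify. By (A.3) at $t=\delta$, the corresponding steps contribute at least $3.6$ to $\sum_{d=0}^m|p_d(0)|^2$. The whole sum is at most

$$
5\cdot1.1^2+\tfrac43\,4^P(5.5\,\delta)^2<6.5 .
$$

The total weight of these steps thus exceeds $3.6/6.5>1/2$. ∎
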